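# Optimality and limits of interpolation for simultaneous false discovery proportion bounds via knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the simultaneous false discovery proportion bounds of Li, Maathuis and Goeman can be improved when all subsets of the variables are taken into account. Our main result is a finite-sample lower bound for every procedure that is valid at level $\alpha$ under the coin-flip property. It assumes a monotone law for the knockoff signs. This holds, for example, if the signs are independent given the absolute statistics, and the chance of a negative sign is at most $1/2$ and does not decrease down the ranking. With probability at least $1-\alpha-\varepsilon$, suitably tuned interpolation then certifies at least as many sets of every size as the competing procedure, once the allowed number $t$ of false discoveries is raised by $O(\sqrt{t\log\log t})$. The constant depends only on $\alpha$ and $\varepsilon$, and no tuning fixed before seeing the signs achieves a smaller order. The proof uses the shifting method of extremal set theory. We also construct a bound based on intervals of ranks. In explicit examples it lowers the limiting bound on the false discovery proportion from one to nearly zero: on particular sets under monotonicity, and on typical random sets without it.

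## 1 Introduction

### 1.1 Simultaneous inference with knockoffs

Let $\mathcal N\subseteq[p]=\{1,\dots,p\}$ be the set of null variables. A simultaneous bound (Genovese and Wasserman, 2006; Goeman and Solari, 2011) is a data-dependent function $\overline V:2^{[p]}\to[0,\infty)$ such that

$$
\mathbb P\big(|R\cap\mathcal N|\le \overline V(R),\ \forall R\subseteq[p]\big)\ge1-\alpha. \tag{1}
$$

Dividing by $\max\{1,|R|\}$ gives a bound on the false discovery proportion (FDP). We say that $R$ is *certified at $t$* if $\overline V(R)\le t$.

Katsevich and Ramdas (2020) obtained such bounds from knockoff statistics (Barber and Candès, 2015; Candès et al., 2018). Li, Maathuis and Goeman (2024) improved them in two stages. Their method KJI applies the bound of Janson and Su (2016) jointly to nested sets of top-ranked variables, and reaches all other sets by interpolation. Their method KCT sharpens KJI by closed testing. The second stage gained very little in their regression simulations, and they took this as evidence that KJI is close to optimal.

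Those simulations compare a few procedures on $p$ nested sets. The guarantee (1), however, covers $2^p$ sets, and interpolation treats every variable outside a reference set as a false discovery. Other local tests or overlapping reference sets might therefore certify far more sets. We ask whether this is possible.

### 1.2 Existing optimality results

Goeman, Hemerik and Solari (2021) showed that admissible bounds come from closed testing. This does not say how much one closed testing procedure can gain over another. Blanchard, Neuvial and Roquain (2020) showed that interpolation extracts all the information in a given nested reference family. Durand et al. (2020) and Tran, Leung and Hemerik (2026) extended this to forests and to totally unimodular families. In these results the reference family is held fixed.

Ebadi et al. (2023) and Meah, Blanchard and Roquain (2024) gave bounds along the nested sets that improve on Katsevich and Ramdas (2020) for long discovery lists. The latter authors proved consistency with an iterated-logarithm remainder. We know of no earlier result that compares interpolation with all valid procedures over all subsets.

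### 1.3 Outline and contributions

Section 2 introduces the monotonicity assumption and verifies it for orthogonal designs with i.i.d. coefficients.

Section 3 contains the lower bound. We sort the values of an arbitrary valid bound among sets of equal size. Under monotonicity, with probability at least $1-\alpha$, the sorted bound is nowhere smaller than interpolation from the true false discovery counts of the nested sets in a reference model (Theorem 1). It follows that suitably tuned KJI maximizes the number of certified sets, for all sizes and thresholds at once, up to an allowance that does not depend on $p$ (Theorem 2 and Corollary 1). The order of this allowance is sharp. For i.i.d. signs we also find the exact exponential growth rate of the largest possible number of certified sets.

Section 4 shows what can still be improved. A set-by-set version of Theorem 2 is false, and so is a version without monotonicity. We give a bound that satisfies an analogue of Theorem 2 for independent signs with piecewise monotone probabilities, and we compute its gain on random sets.

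All proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 The coin-flip property and valid bounds

Label the knockoff statistics so that $|W_1|>\dots>|W_p|>0$. We condition on their absolute values throughout. Let $D_i=\operatorname{sign}(W_i)$, and for $0\le j\le p$ put

$$
\mathcal P=\{i:D_i=1\},\qquad \mathcal M=[p]\setminus\mathcal P,\qquad \widehat R_j=\mathcal P\cap[j],\qquad n_j=|\mathcal M\cap[j]|.
$$

The *coin-flip property* says that the signs $D_i$, $i\in\mathcal N$, are independent and fair.

**Definition 1.** A bound $\overline V$, computed from $\mathbf W$ and possibly an independent random seed, is **valid** if (1) holds for every $\mathcal N$ and every distribution with the coin-flip property.

Our lower bounds use (1) only for distributions in which the absolute values are fixed and all non-null signs are $+1$. They therefore also cover procedures that require the null signs to be independent of the non-null signs.

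### 2.2 Joint $k$-FWER control with interpolation

Call a non-decreasing function $\kappa:\{0,1,\dots\}\to\{0,1,\dots,\infty\}$ an *$\alpha$-envelope* if a sequence of $p$ independent fair signs has the following property with probability at least $1-\alpha$: for all $u$, every initial segment with $u$ minus signs has at most $\kappa(u)$ plus signs. We set $\kappa(\infty)=\infty$. The KJI bound is

$$
V^{\kappa}(R)=\min\Big\{|R|,\ \min_{0\le j\le p}\big(\kappa(n_j)+|R\setminus\widehat R_j|\big)\Big\}. \tag{2}
$$

It is valid because the envelope property of the null signs gives $|\mathcal N\cap\widehat R_j|\le\kappa(n_j)$ for all $j$.

Formula (2) is Algorithm 1 of Li et al. (2024). Their tuning vectors $(\mathbf v,\mathbf k)$ correspond to $\kappa(u)=\min\{k_i-1:v_i>u\}$. Conversely, an envelope corresponds to $v_i=i$ and $k_i=\kappa(i-1)+1$, with infinite entries omitted.

### 2.3 Monotone sign laws

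Let $\pi$ be a distribution on subsets of $[p]$. In the *reference model* for $\pi$, we draw $\mathcal N\sim\pi$, give the null variables independent fair signs, and give all other variables the sign $+1$.

**Definition 2.** The distribution $\pi$ is **monotone** if

$$
\pi(N)\le\pi\big((N\setminus\{i\})\cup\{j\}\big)\quad\text{whenever } i<j,\ i\in N,\ j\notin N.
$$

The signs have a **monotone law** if they are distributed as in the reference model for some monotone $\pi$.

The main example is that of independent signs with $\nu_i=\mathbb P(D_i=-1)$ and

$$
0\le\nu_1\le\dots\le\nu_p\le1/2. \tag{3}
$$

Here $\pi$ includes each $i$ independently with probability $2\nu_i$. This is a sign version of the varying-coefficient model of Lei and Fithian (2016). Definition 2 restricts only the law of the observed signs, so the actual non-null variables may have negative signs.

**Proposition 1.** *Let $Y\sim N(X\beta,I)$, where $X$ and its knockoff matrix $\widetilde X$ together have orthonormal columns. Let $\beta_1,\dots,\beta_p$ be i.i.d. from any distribution. Given their absolute values, the signed maximum lambda statistics have independent signs satisfying (3).*

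## 3 A lower bound for all simultaneous FDP bounds

### 3.1 Sorting a bound

A *promotion* of $R$ replaces some $j\in R\cap\mathcal P$ by some $i\in\mathcal P\setminus R$ with $i<j$. A weight $Q:2^{[p]}\to[0,\infty)$ *favours high ranks* if no promotion decreases it. We write $Q\{\cdots\}$ for the total weight of a family of sets. Examples are the indicators of all sets of size $r$, of all subsets of $\widehat R_j$ of size $r$, and of the single set $\widehat R_j$.

Let $f$ be a function on $2^{[p]}$ and take $i<j$ in $\mathcal P$. Call a set *early* if it contains $i$ but not $j$, and *late* if it contains $j$ but not $i$. Exchanging $i$ and $j$ pairs each early set with a late set. The *$(i,j)$-step* reassigns the two values of $f$ in every such pair, giving the smaller one to the early set. We repeatedly apply the lexicographically first step that changes the function, and call the final result $f^*$.

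**Lemma 1.** *This process terminates, and the following hold.*

*(a) There is a bijection $\sigma$ of $2^{[p]}$, preserving $|R|$ and $R\cap\mathcal M$, with $f^*(\sigma R)=f(R)$ for all $R$.*

*(b) No promotion increases $f^*$.*

*(c) $Q\{f\le t\}\le Q\{f^*\le t\}$ for all $t$ and all $Q$ that favour high ranks.*

We compare the sorted bound with the oracle interpolation bound

$$
V^{\mathrm{or}}(R)=\min_{0\le j\le p}\big(|\mathcal N\cap\widehat R_j|+|R\setminus\widehat R_j|\big).
$$

**Theorem 1.** *Consider the reference model for a monotone $\pi$. Every valid bound $\overline V$ satisfies*

$$
\mathbb P\big(\overline V^{\,*}(R)\ge V^{\mathrm{or}}(R),\ \forall R\subseteq[p]\big)\ge1-\alpha .
$$

There is no remainder term, and $\overline V$ may be designed with knowledge of $\pi$. The exceptional probability $\alpha$ is needed, since a valid procedure may report zero for every set with that probability.

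The proof rests on a connection with extremal set theory. Consider the sets in which a procedure claims at least $d$ true discoveries, and the sets of non-null variables compatible with all its claims. Each set of the first kind meets each set of the second kind in at least $d$ elements. The two families are thus cross $d$-intersecting.

The $(i,j)$-step is the shifting operation of Erdős, Ko and Rado (1961), applied to the level sets of $f$; see Frankl (1987). For members $A,A'$ of shifted cross $d$-intersecting families, some $j$ satisfies $|A\cap[j]|+|A'\cap[j]|\ge j+d$ (Frankl et al., 2014, Lemma 2.11). This is exactly the condition for interpolation from an initial segment to yield $d$ true discoveries. We combine these classical ideas with the fact that shifting cannot lower the conditional probability that the procedure is correct. The versions we need are proved in Appendix A.

### 3.2 Near-optimality of KJI

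To replace the oracle by KJI, we use a second envelope with the roles of the two signs reversed. For an $\alpha$-envelope $\kappa$ and an $\varepsilon$-envelope $\kappa'$, let

$$
\Delta(t)=\max\big\{\kappa(\kappa'(a))-a:\ a\in\mathbb Z,\ 0\le a\le t\big\}.
$$

**Theorem 2.** *Suppose that the signs have a monotone law, and let $\overline V$ be valid. With probability at least $1-\alpha-\varepsilon$, both of the following hold.*

*(a) There is a size-preserving bijection $\sigma$ of $2^{[p]}$ such that*

$$
V^\kappa(\sigma R)\le\overline V(R)+\Delta\big(\overline V(R)\big),\qquad R\subseteq[p].
$$

*(b) For every $t\ge0$ and every weight $Q$ that favours high ranks,*

$$
Q\{R:\overline V(R)\le t\}\le Q\{R:V^\kappa(R)\le t+\Delta(t)\}.
$$

Taking $Q$ to be the indicator of $\widehat R_j$ gives a set-by-set comparison on the nested sets. Taking the indicator of $\{|R|=r\}$ compares the numbers of certified sets of size $r$.

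The theorem applies to every tuning. For an explicit allowance, define

$$
L_\alpha(s)=\log\frac{(2+\log_2s)^2}{\alpha},\qquad
\kappa_\alpha(u)=\Big\lfloor\big(\sqrt{u+1}+\sqrt{2L_\alpha(u+1)}\big)^2\Big\rfloor .
$$

This is a standard stitched boundary, of the kind used by Howard et al. (2021) and Meah et al. (2024).

**Corollary 1.** *For all $p$ and all $\alpha\in(0,1)$, the function $\kappa_\alpha$ is an $\alpha$-envelope. For $\kappa=\kappa_\alpha$ and $\kappa'=\kappa_\varepsilon$, with $\varepsilon\in(0,1)$,*

$$
t+\Delta(t)\le\big(\sqrt t+6\sqrt L\big)^2,\qquad L=L_{\min(\alpha,\varepsilon)}(t+1).
$$

Suppose, for instance, that a competitor gives an FDP bound of at most $q$ to a certain number of sets of size $r$. On the event in Theorem 2, KJI gives at least as many sets of that size an FDP bound of at most $(\sqrt q+6\sqrt{L/r})^2$, where $L$ is evaluated at $t=qr$.

For fixed $\alpha$ and $\varepsilon$, the allowance is $O(\sqrt{t\log\log t})$ as $t\to\infty$. No envelope achieves a smaller order.

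**Proposition 2.** *Fix $\alpha,\eta\in(0,1)$ and $t_0\ge3$. For each $p\ge4$, let $\kappa^{(p)}$ be any $\alpha$-envelope, and let the signs be i.i.d. with $\mathbb P(D_i=-1)=p^{-1/2}$. There are valid bounds $\overline V_p$, integers $t_p\ge t_0$ and data-dependent sets $R_p$ such that, with probability tending to one, $\overline V_p(R_p)\le t_p$ and*

$$
V^{\kappa^{(p)}}(R)\ge t_p+(2-\eta)\sqrt{t_p\log\log t_p}\quad\text{for every }R\text{ with }|R|=|R_p|.
$$

### 3.3 The largest possible number of certified sets

Let the signs be i.i.d. with $\mathbb P(D_i=-1)=\nu\in(0,1/2)$. Put $p_+=|\mathcal P|$ and $\lambda=\nu/(1-\nu)$. In the reference model, $\lambda$ is the limiting FDP of $\mathcal P$.

For $\rho\in(0,1)$ and $\tau>\lambda\rho$, let $Z(\overline V)$ count the sets $R\subseteq\mathcal P$ of size $\lfloor\rho p_+\rfloor$ that are certified at $\tau p_+$. With $h$ denoting binary entropy in natural units, define

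$$
H(\rho,\tau)=\max\big\{s\,h(a)+(1-s)h(b):\ s,a,b\in[0,1],\ sa+(1-s)b=\rho,\ \lambda s+(1-s)b\le\tau\big\}.
$$

**Corollary 2.** *In this setting, for every sequence of valid bounds and every $\eta>0$,*

$$
\liminf_{p\to\infty}\mathbb P\big(Z(\overline V)\le e^{(H(\rho,\tau)+\eta)p_+}\big)\ge1-\alpha .
$$

*KJI attains this rate: $p_+^{-1}\log Z(V^{\kappa_\alpha})\to H(\rho,\tau)$ in probability. If $\tau<\min(\lambda,\rho)$, then $H(\rho,\tau)<h(\rho)$.*

For example, take $\lambda=0.1$ and $\rho=1/2$. In the reference model, almost every half of $\mathcal P$ has an FDP close to $0.1$. Yet, outside an event of probability $\alpha+o(1)$, a valid method can give an FDP bound of at most $0.19$ to only an exponentially small fraction of these halves.

## 4 Improvements via intervals of ranks

### 4.1 A limit of the multi-weighted-sum local tests

The local tests of Li et al. (2024) reject $H_I$ when $\sum_{l\in I}w^I_{i,l}\mathbf 1\{D_l=1\}\ge z^I_i$ for some $i$. The closed testing bound for $R$ is the largest value of $|R\cap I|$ over sets $I$ that are not locally rejected. Define

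$$
V^\circ(R)=\min_{0\le j\le p}\big(n_j+|R\setminus\widehat R_j|\big).
$$

**Proposition 3.** *Let $\alpha<1/2$. Consider level-$\alpha$ local tests of this form whose weights and critical values do not depend on the signs. If the weights are non-negative and non-increasing in $l\in I$, then the closed testing bound is at least $V^\circ(R)$ for all $R$ and all sign vectors.*

This covers KCT and its rank-weighted variant. By the closed testing representations in Li et al. (2024, Section 4.2), it also covers KJI with any tuning and the interpolated bound of Katsevich and Ramdas (2020).

### 4.2 The interval bound

For an interval of ranks $J\subseteq[p]$, let $n(J)=|\mathcal M\cap J|$. Put $c_\alpha=\sqrt{2\log(p^2/\alpha)}$ and

$$
V^{\mathrm{int}}(R)=\min\Big\{\sum_{l=1}^b\big(\sqrt{n(J_l)}+c_\alpha\big)^2+\Big|R\setminus\bigcup_{l=1}^b(\mathcal P\cap J_l)\Big|\Big\}. \tag{4}
$$

The minimum is over $b\ge0$ and pairwise disjoint intervals $J_1,\dots,J_b$. Dynamic programming over right endpoints computes it in $O(p^2)$ operations. The construction follows the idea of localized reference sets in Durand et al. (2020). Our contribution is the optimality statement in part (b) below.

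**Theorem 3.** *(a) The bound $V^{\mathrm{int}}$ is valid, and $\sqrt{V^{\mathrm{int}}(R)}\le\sqrt{V^\circ(R)}+c_\alpha$ for all $R$.*

*(b) Suppose that the signs are independent with all $\nu_i\le1/2$. Suppose also that $[p]$ splits into $B$ intervals, on each of which $\nu_i$ is non-decreasing or non-increasing. For every valid $\overline V$, with probability at least $1-\alpha-\varepsilon$, there is a size-preserving bijection $\sigma$ of $2^{[p]}$ such that*

$$
\sqrt{V^{\mathrm{int}}(\sigma R)}\le\sqrt{\overline V(R)}+\sqrt B\,(c_\alpha+c_\varepsilon),\qquad R\subseteq[p].
$$

Neither $B$ nor the location of the pieces is needed to compute (4).

### 4.3 The gain on random sets

Let $\nu:[0,1]\to[0,1/2]$ and $\rho:[0,1]\to[0,1]$ be piecewise continuous. Let the signs be independent with $\mathbb P(D_i=-1)=\nu(i/p)$. Given the signs, form $R$ by including each $i\in\mathcal P$ independently with probability $\rho(i/p)$, independently of any seed used by the procedure. Put $\gamma=\rho(1-\nu)$ and

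$$
A=\int_0^1\min(\nu,\gamma),\qquad A^\circ=\min_{0\le s\le1}\Big(\int_0^s\nu+\int_s^1\gamma\Big).
$$

**Theorem 4.** *In this setting, let $\eta>0$ and $p\to\infty$.*

*(a) Every sequence of valid bounds satisfies $\liminf\mathbb P\big(\overline V(R)\ge(A-\eta)p\big)\ge1-\alpha$.*

*(b) $\mathbb P\big(V^{\mathrm{int}}(R)\le(A+\eta)p\big)\to1$.*

*(c) Both $V^\circ(R)/p$ and $V^{\kappa_\alpha}(R)/p$ converge in probability to $A^\circ$.*

*(d) If $\nu$ is continuous, then $A=A^\circ$ for every constant $\rho$ if and only if $\nu$ is non-decreasing.*

For $\alpha<1/2$, the available first-order improvement over the best procedure in Proposition 3 is therefore $(A^\circ-A)p$. It can be nearly all of $|R|$.

**Example 1 (monotone law, low-ranked set).** Let $\nu\in(0,1/2)$ be constant, let $\lambda=\nu/(1-\nu)$, and let $\rho$ be the indicator of $[1-\lambda,1]$. Then $|R|/p\to\nu$, $A^\circ=\nu$ and $A=\lambda\nu$. Every procedure in Proposition 3 gives an FDP bound tending to $1$, whereas (4) gives at most $\lambda+o_{\mathbb P}(1)$. Hence the bijection in Theorem 2 cannot be replaced by the identity.

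**Example 2 (non-monotone law, typical set).** Fix $\delta\in(0,1)$. Let $\nu=1/2$ on $[0,\delta]$ and $\nu=0$ afterwards, and take the constant $\rho=\delta/(2-\delta)$. Then $|R|/p\to\delta/2$, $A^\circ=\delta/2$ and $A=\rho\delta/2$. Every procedure in Proposition 3 again gives an FDP bound tending to $1$, whereas (4) gives at most $\delta/(2-\delta)+o_{\mathbb P}(1)$. The conditional law of $R$ favours high ranks, since it is unchanged by promotions. Hence monotonicity cannot be dropped from Theorem 2.

## 5 Discussion

Under a monotone sign law, the near-optimality suggested by Li et al. (2024) holds against all valid procedures, in the sense of the number of certified sets. Other procedures can certify different sets, as Example 1 shows, and this matters when those sets are of scientific interest. In total, however, they certify no more sets than suitably tuned KJI does after the allowance $\Delta$.

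The allowance in Corollary 1 is proved for the envelope $\kappa_\alpha$, and its constants are not optimized. For the default calibration of Li et al. (2024), Theorem 2 applies with the corresponding $\Delta$, which may be larger. We have verified monotonicity for orthogonal designs only. Procedures whose validity needs a model for the absolute statistics fall outside Definition 1.

Theorem 1 is not specific to knockoffs. Consider independent p-values from a two-groups model with uniform nulls and a non-increasing alternative density. Given the sorted p-values, the null indicators are independent with non-decreasing probabilities. Lemmas A.1 and A.2 then apply with $\mathcal P=[p]$. The conclusion of Theorem 1 thus holds for every bound satisfying (1) in that model, with $\widehat R_j$ indexing the $j$ smallest p-values.

It remains open to find the best constant in the allowance, and to determine whether the logarithm of $p$ in Theorem 3(b) can be reduced.

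---

# Supplementary material

The proofs are grouped as follows.

**A** Three facts about sorting
**B** Main proofs
**C** Proofs for the interval bound and its competitors
**D** Orthogonal designs

## A Three facts about sorting

In this appendix the signs are fixed. For a function $f$ on $2^{[p]}$, let

$$
\mathcal C(f)=\{N\subseteq[p]:\ |R\cap N|\le f(R)\text{ for all }R\subseteq[p]\}
$$

be the family of null sets compatible with $f$. Given $i<j$ in $\mathcal P$, write $\widetilde R$ for the set obtained from $R$ by exchanging $i$ and $j$.

### A.1 Proof of Lemma 1

Each step permutes values among sets with the same size and the same intersection with $\mathcal M$. Hence only finitely many functions can arise. A step that changes $f$ strictly increases $\sum_Rf(R)\sum_{l\in R}l$. This proves termination and (a).

At termination, every early set has a value no larger than that of its late partner, for all $i<j$ in $\mathcal P$. This is (b).

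For (c), consider one step and one pair. The contribution of the pair to $Q\{f\le t\}$ can change only if exactly one of its two values is at most $t$. After the step, that value belongs to the early set, whose weight is at least that of the late set. ∎

### A.2 Sorting does not lower coverage

**Lemma A.1.** *Let $\mu$ be a distribution on $2^{[p]}$ with $\mu(N)\le\mu(\widetilde N)$ for all $i<j$ in $\mathcal P$ and all early $N$. Then $\mu(\mathcal C(f^*))\ge\mu(\mathcal C(f))$.*

*Proof.* It suffices to treat one $(i,j)$-step, with result $g$. We compare $\mathcal C(f)$ and $\mathcal C(g)$ on each orbit $\{N,\widetilde N\}$ that meets $\mathcal C(f)$.

**Case 1: both $N$ and $\widetilde N$ belong to $\mathcal C(f)$.** This includes the case $N=\widetilde N$. For every $R$ we have $|R\cap N|\le f(R)$ and $|R\cap N|=|\widetilde R\cap\widetilde N|\le f(\widetilde R)$. Since $g(R)$ is one of these two values of $f$, we get $N\in\mathcal C(g)$. By symmetry, $\widetilde N\in\mathcal C(g)$.

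**Case 2: $N\in\mathcal C(f)$ and $\widetilde N\notin\mathcal C(f)$.** Let $N_{\rm late}$ be the late member of the orbit. We show that $N_{\rm late}\in\mathcal C(g)$.

If $R=\widetilde R$, then $|R\cap N_{\rm late}|=|R\cap N|\le f(R)=g(R)$.

Now let $R$ be early, and put $c=|(R\cap N)\setminus\{i,j\}|$. The set $N$ contains exactly one of $i$ and $j$. So $|R\cap N|$ and $|\widetilde R\cap N|$ equal $c$ and $c+1$ in some order. Therefore

$$
g(R)=\min\{f(R),f(\widetilde R)\}\ge c=|R\cap N_{\rm late}|,
$$

$$
g(\widetilde R)=\max\{f(R),f(\widetilde R)\}\ge c+1=|\widetilde R\cap N_{\rm late}|.
$$

Thus $N_{\rm late}\in\mathcal C(g)$, and $\mu(N_{\rm late})\ge\mu(N)$ by assumption.

Summing over orbits completes the proof. ∎

### A.3 A sorted bound is no better than interpolation

**Lemma A.2.** *Suppose that no promotion increases $f$, and let $N\in\mathcal C(f)$ contain $\mathcal M$. For every $R$ there is a $j\in\{0,\dots,p\}$ such that*

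$$
f(R)\ge|N\cap\widehat R_j|+|R\setminus\widehat R_j|.
$$

*Proof.* Put $S=N\cap\mathcal P$. Starting from $R$, visit the elements $r$ of $(R\cap\mathcal P)\setminus S$ in increasing order. If the current set misses some $s\in S$ with $s<r$, replace $r$ by $s$. This is a promotion. Otherwise leave $r$ in place and call it *stuck*. Let $R'$ be the final set and $j$ the last stuck element, with $j=0$ if there is none.

When $j$ is visited, the current set contains $S\cap[j]$. Elements of $S$ are never removed. So all later replacements take place outside $[j]$, while all earlier ones took place inside $[j]$. It follows that $(R'\cap\mathcal P)\setminus[j]$ has the same size as $(R\cap\mathcal P)\setminus[j]$. It is contained in $S$, because nothing after $j$ is stuck. Since $\mathcal M\subseteq N$,

$$
|R'\cap N|=|R\cap\mathcal M|+|S\cap[j]|+|(R\cap\mathcal P)\setminus[j]|=|N\cap\widehat R_j|+|R\setminus\widehat R_j|.
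$$

Finally, $f(R)\ge f(R')\ge|R'\cap N|$. ∎

## B Main proofs

Throughout, $\Gamma_v$ denotes the number of plus signs before the $v$-th minus sign in an infinite sequence of independent fair signs. It is a sum of $v$ i.i.d. geometric variables with mean $1$ and variance $2$.

### B.1 Proof of Theorem 1

Averaging (1) over $\pi$ gives $\mathbb P(\mathcal N\in\mathcal C(\overline V))\ge1-\alpha$.

Condition on the signs and the seed. Then $\overline V$ and $\overline V^{\,*}$ are fixed, and $\mathcal N$ has distribution

$$
\mu(N)\propto\pi(N)\,2^{-|N|}\,\mathbf 1\{\mathcal M\subseteq N\}.
$$

Exchanging two elements of $\mathcal P$ changes neither of the last two factors. Since $\pi$ is monotone, $\mu$ satisfies the assumption of Lemma A.1. Hence

$$
\mathbb P\big(\mathcal N\in\mathcal C(\overline V^{\,*})\big)=\mathbb E\,\mu\big(\mathcal C(\overline V^{\,*})\big)\ge\mathbb E\,\mu\big(\mathcal C(\overline V)\big)\ge1-\alpha .
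$$

On this event, Lemma 1(b) and Lemma A.2 give $\overline V^{\,*}(R)\ge V^{\rm or}(R)$ for every $R$. ∎

### B.2 Proof of Theorem 2

We show that, with probability at least $1-\alpha-\varepsilon$,

$$
V^\kappa(R)\le\overline V^{\,*}(R)+\Delta\big(\overline V^{\,*}(R)\big)\quad\text{for all }R. \tag{5}
$$

This event involves only the signs and the seed, so we may compute its probability in the reference model.

In that model all negative variables are null. The negated null signs form a sequence of at most $p$ independent fair signs. Applying the envelope $\kappa'$ to this sequence gives, with probability at least $1-\varepsilon$,

$$
n_j\le\kappa'\big(|\mathcal N\cap\widehat R_j|\big)\quad\text{for all }j. \tag{6}
$$

Suppose that (6) and the event of Theorem 1 both hold. Fix $R$ and put $t=\overline V^{\,*}(R)$. There is a $j$ for which $a=|\mathcal N\cap\widehat R_j|$ and $w=|R\setminus\widehat R_j|$ satisfy $a+w\le t$. Then

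$$
V^\kappa(R)\le\kappa(n_j)+w\le\kappa(\kappa'(a))+w\le a+w+\Delta(t)\le t+\Delta(t).
$$

This proves (5). Part (a) follows from Lemma 1(a). Part (b) follows from Lemma 1(c), because $t+\Delta(t)$ is non-decreasing. ∎

### B.3 Proof of Corollary 1

**Step 1: $\kappa_\alpha$ is an envelope.** For $0\le\theta<1/2$, let

$$
\psi(\theta)=\log\mathbb Ee^{\theta(\Gamma_1-1)}=-\theta-\log(2-e^\theta).
$$

The inequality $e^\theta\le1/(1-\theta)$ gives

$$
\psi'(\theta)=\frac{2(e^\theta-1)}{2-e^\theta}\le\frac{2\theta}{1-2\theta},\qquad\text{so}\qquad\psi(\theta)\le\frac{\theta^2}{1-2\theta}.
$$

Apply Doob's inequality to the submartingale $e^{\theta(\Gamma_v-v)}$ with $\theta=\sqrt x/(\sqrt m+2\sqrt x)$. For $x>0$ this yields

$$
\mathbb P\Big(\max_{v\le m}(\Gamma_v-v)\ge2\sqrt{mx}+2x\Big)\le e^{-x}.
$$

Use this with $m=2^{l+1}$ and $x=\log((l+2)^2/\alpha)$ for $l=0,1,\dots$. The error probabilities sum to less than $\alpha$. If $2^l\le v<2^{l+1}$, then $m\le2v$ and $x\le L_\alpha(v)$. So with probability at least $1-\alpha$,

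$$
\Gamma_v\le\big(\sqrt v+\sqrt{2L_\alpha(v)}\big)^2\quad\text{for all }v\ge1.
$$

An initial segment with $u$ minus signs has at most $\Gamma_{u+1}$ plus signs, which proves the claim.

**Step 2: the bound on $\Delta$.** Put $s=t+1$ and note that $L\ge1$. Take an integer $a\in[0,t]$ and let $b=\kappa_\varepsilon(a)$. Then

$$
\sqrt b\le\sqrt a+1+\sqrt{2L},\qquad b+1\le2s+4L+1\le7sL.
$$

For $L\ge1$ we have $1+\tfrac12\log_2(7L)\le e^L$. Hence $2+\log_2(7sL)\le(2+\log_2s)e^L$, and so $L_\alpha(b+1)\le3L$. Therefore

$$
\sqrt{\kappa_\alpha(b)}\le\sqrt b+1+\sqrt{6L}\le\sqrt a+(2+\sqrt2+\sqrt6)\sqrt L\le\sqrt a+6\sqrt L .
$$

It follows that $\Delta(t)\le12\sqrt{tL}+36L$. ∎

### B.4 Proof of Proposition 2

Let $\phi(u)=u+(2-\eta/2)\sqrt{u\log\log u}$, and fix a large integer $u_0\ge t_0$.

**Step 1: every envelope is large somewhere.** By the law of the iterated logarithm, $\limsup_v(\Gamma_v-v)/\sqrt{v\log\log v}=2$ almost surely. So there is a finite $U$ such that, with probability greater than $\alpha$, we have $\Gamma_{u+1}\ge\phi(u)$ for some $u\in[u_0,U]$.

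For large $p$, this probability still exceeds $\alpha$ if we also require the first $U+1$ minus signs to occur within $p$ trials. This event must then intersect the event defining the envelope. Hence $\kappa^{(p)}(u_p)\ge\phi(u_p)$ for some deterministic $u_p\in[u_0,U]$.

**Step 2: the competitor.** Put $t_p=\lceil u_p+1+\sqrt{2(u_p+1)/\alpha}\,\rceil$. Chebyshev's inequality gives $\mathbb P(\Gamma_{u_p+1}>t_p)\le\alpha$. So the function equal to $t_p$ on $\{0,\dots,u_p\}$ and to $\infty$ elsewhere is an $\alpha$-envelope. Let $\overline V_p$ be the corresponding bound (2). Let $R_p$ consist of the positive variables before the $(u_p+1)$-th negative one, or all of $\mathcal P$ if there is no such variable. Then $\overline V_p(R_p)\le t_p$.

**Step 3: comparison.** Since $\mathbb P(D_i=-1)=p^{-1/2}$, the following event has probability tending to one: there are at least $U+1$ negative signs, and each of the first $U+1$ is directly preceded by at least $3U$ positive signs. Note that $3U\ge\phi(u_p)$.

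On this event let $|R|=|R_p|$, so that $|R|\ge3U$. If $n_j<u_p$, then $|R\setminus\widehat R_j|\ge|R_p|-|\widehat R_j|\ge3U$. If $n_j\ge u_p$, then $\kappa^{(p)}(n_j)\ge\phi(u_p)$. Thus $V^{\kappa^{(p)}}(R)\ge\phi(u_p)$.

Since $t_p=u_p+O(\sqrt{u_p})$, we have $\phi(u_p)\ge t_p+(2-\eta)\sqrt{t_p\log\log t_p}$ once $u_0$ is large enough. ∎

### B.5 Proof of Corollary 2

**Step 1: properties of $H$.** In the variables $(s,sa,(1-s)b)$, the objective defining $H$ is continuous and concave, and the constraints are linear. The point $s=\rho$, $a=1$, $b=0$ is feasible. So $H$ is concave, and hence continuous, on the open set $\{0<\rho<1,\ \tau>\lambda\rho\}$.

By strict concavity of $h$, the objective is at most $h(\rho)$. Equality requires $a=\rho$ if $s>0$ and $b=\rho$ if $s<1$. The last constraint then gives $\tau\ge\lambda s+\rho(1-s)\ge\min(\lambda,\rho)$. This proves the final assertion.

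**Step 2: a deterministic count.** Put $r=\lfloor\rho p_+\rfloor$. For $R\subseteq\mathcal P$, let

$$
F(R)=\min_j\big(\lambda|\widehat R_j|+|R\setminus\widehat R_j|\big).
$$

For $\tau'>\lambda\rho$, let $Z_0(\tau')$ count the subsets of $\mathcal P$ of size $r$ with $F(R)\le\tau'p_+$. Classify these by $m=|\widehat R_j|$ and $y=|R\cap\widehat R_j|$. Then $Z_0(\tau')$ is within a factor $(p_++1)^2$ of

$$
\max\Big\{\binom my\binom{p_+-m}{r-y}:\ \lambda m+r-y\le\tau'p_+\Big\}.
$$

Stirling's formula gives $\log\binom my=m\,h(y/m)+O(\log p_+)$ uniformly. Together with continuity of $H$, this shows that $\limsup p_+^{-1}\log Z_0(\tau')\le H(\rho,\tau')$. Rounding a maximizer for a slightly smaller value of $\tau'$ gives the matching lower limit.

**Step 3: comparison.** Work in the reference model. By Hoeffding's inequality and a union bound, the quantities $|\mathcal N\cap\widehat R_j|$, $n_j$ and $\lambda|\widehat R_j|$ all equal $\nu j+o_{\mathbb P}(p)$, uniformly in $j$. Also $\max_{u\le p}|\kappa_\alpha(u)-u|=o(p)$ and $p_+/p\to1-\nu$.

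So $V^{\rm or}$ and $V^{\kappa_\alpha}$ differ from $F$ by $o_{\mathbb P}(p_+)$, uniformly over $R\subseteq\mathcal P$. By Steps 1 and 2, both $Z(V^{\rm or})$ and $Z(V^{\kappa_\alpha})$ have exponential rate $H(\rho,\tau)$ in probability. On the event of Theorem 1, Lemma 1(a) gives $Z(\overline V)=Z(\overline V^{\,*})\le Z(V^{\rm or})$. ∎

## C Proofs for the interval bound and its competitors

### C.1 Proof of Proposition 3

Visit the elements $r$ of $R\cap\mathcal P$ in increasing order. Accept $r$ if fewer than $n_r$ elements have been accepted before it. Let $T$ be the set of accepted elements, and put $I=\mathcal M\cup T$.

Let $j$ be the last element that was not accepted, with $j=0$ if there is none. Then $|T\cap[j]|=n_j$, and $T$ contains $(R\cap\mathcal P)\setminus[j]$. Hence

$$
|R\cap I|=n_j+|R\setminus\widehat R_j|\ge V^\circ(R).
$$

It remains to show that $I$ is not locally rejected. Every initial segment of $I$ has at least as many minus signs as plus signs. Summation by parts therefore gives $\sum_{l\in I}w^I_{i,l}D_l\le0$. So the $i$-th statistic is at most $\frac12\sum_{l\in I}w^I_{i,l}$.

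Under $H_I$ the statistic is symmetric about this value, and so reaches it with probability at least $1/2>\alpha$. Its critical value must be strictly larger. This holds for every $i$, so $I$ is not rejected. ∎

### C.2 Proof of Theorem 3

For an interval $J$, let $a(J)$ and $u(J)$ count its positive and its negative null variables. There are at most $p^2$ intervals. By Hoeffding's inequality, with probability at least $1-\alpha$, all of them satisfy

$$
a(J)-u(J)\le c_\alpha\sqrt{a(J)+u(J)}\le c_\alpha\big(\sqrt{a(J)}+\sqrt{u(J)}\big).
$$

This implies

$$
\sqrt{a(J)}\le\sqrt{u(J)}+c_\alpha . \tag{7}
$$

**Part (a).** Since $u(J)\le n(J)$, inequality (7) shows that every expression minimized in (4) is at least $|R\cap\mathcal N|$. This proves validity. For the comparison, let $j$ attain the minimum in $V^\circ(R)$, and use the single interval $[j]$, or no interval if $j=0$. With $w=|R\setminus\widehat R_j|$, we get

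$$
V^{\rm int}(R)\le(\sqrt{n_j}+c_\alpha)^2+w\le\big(\sqrt{n_j+w}+c_\alpha\big)^2 .
$$

**Part (b).** List each of the $B$ pieces from one end to the other, in a direction in which $\nu_i$ does not decrease. Merge these lists into a single list $i_1,\dots,i_p$ with non-decreasing $\nu$. Each set $\{i_1,\dots,i_j\}$ is then a union of at most $B$ disjoint intervals. Put $K_j=\mathcal P\cap\{i_1,\dots,i_j\}$.

As in Appendix B.2, we may work in the reference model, with independent null indicators of mean $2\nu_i$. The proofs of Lemma 1 and Theorem 1 apply to any fixed order of the variables. Sorting with respect to the new order gives, with probability at least $1-\alpha$,

$$
\overline V^{\,*}(R)\ge\min_j\big(|\mathcal N\cap K_j|+|R\setminus K_j|\big)\quad\text{for all }R. \tag{8}
$$

In this model $n(J)=u(J)$. Applying (7) to the negated null signs gives, with probability at least $1-\varepsilon$, that $\sqrt{n(J)}\le\sqrt{a(J)}+c_\varepsilon$ for all $J$.

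Suppose both events hold, and fix $R$. Choose $j$ attaining the minimum in (8), with associated intervals $J_1,\dots,J_b$, where $b\le B$. Put $c=c_\alpha+c_\varepsilon$ and $w=|R\setminus K_j|$. The triangle inequality in $\mathbb R^{b+1}$ gives

$$
\sqrt{V^{\rm int}(R)}\le\Big(\sum_{l=1}^b\big(\sqrt{a(J_l)}+c\big)^2+w\Big)^{1/2}\le\Big(\sum_{l=1}^ba(J_l)+w\Big)^{1/2}+c\sqrt B\le\sqrt{\overline V^{\,*}(R)}+c\sqrt B .
$$

Lemma 1(a) supplies the bijection. ∎

### C.3 Proof of Theorem 4

Write $\nu_i$, $\rho_i$ and $\gamma_i$ for the values of the three functions at $i/p$.

**Part (a).** Take independent uniform variables $U_1,\dots,U_p$, independent of the signs and the seed. Set

$$
R=\{i\in\mathcal P:U_i\le\rho_i\},\qquad \mathcal N=\mathcal M\cup\{i\in\mathcal P:U_i\le\nu_i/(1-\nu_i)\}.
$$

The signs and $R$ have the prescribed joint law. Each variable is, independently, a negative null with probability $\nu_i$, a positive null with probability $\nu_i$, and otherwise a positive non-null. So the signs and $\mathcal N$ follow a reference model.

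Because (1) covers all sets at once, $\overline V(R)\ge|R\cap\mathcal N|$ with probability at least $1-\alpha$. The right side is a sum of independent indicators with means $\min(\nu_i,\gamma_i)$. Hence $|R\cap\mathcal N|/p\to A$ in probability.

**Part (b).** Fix $b$, and split $[p]$ into $b$ consecutive blocks $J_l$ whose lengths differ by at most one. Deciding for each block whether to use it in (4) gives

$$
V^{\rm int}(R)\le\sum_{l=1}^b\min\Big\{\big(\sqrt{n(J_l)}+c_\alpha\big)^2,\ |R\cap J_l|\Big\}.
$$

Since $c_\alpha^2=O(\log p)$, the right side divided by $p$ converges in probability to

$$
\sum_{l=1}^b\min\Big\{\int_{(l-1)/b}^{l/b}\nu,\ \int_{(l-1)/b}^{l/b}\gamma\Big\}.
$$

By piecewise continuity, this tends to $A$ as $b\to\infty$.

**Part (c).** By Hoeffding's inequality and a union bound, uniformly in $j$,

$$
\frac{n_j+|R\setminus\widehat R_j|}{p}=\int_0^{j/p}\nu+\int_{j/p}^1\gamma+o_{\mathbb P}(1).
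$$

So $V^\circ(R)/p\to A^\circ$. Moreover, $V^\circ\le V^{\kappa_\alpha}\le V^\circ+\max_{u\le p}(\kappa_\alpha(u)-u)$, and the last term is $o(p)$.

**Part (d).** We have

$$
A^\circ-A=\min_{0\le s\le1}\Big(\int_0^s(\nu-\gamma)_++\int_s^1(\gamma-\nu)_+\Big).
$$

If $\nu$ is non-decreasing and $\rho$ is constant, then $\nu-\gamma=(1+\rho)\nu-\rho$ is non-decreasing. The minimum is then zero.

Otherwise, choose $s_1<s_2$ with $\nu(s_1)>\nu(s_2)$. Take a constant $\rho$ strictly between the values of $\nu/(1-\nu)$ at these two points. Then $\nu>\gamma$ near $s_1$ and $\nu<\gamma$ near $s_2$. Every $s$ satisfies $s>s_1$ or $s<s_2$, so one of the two integrals is positive. The minimum is attained, and is therefore positive. ∎

## D Orthogonal designs

*Proof of Proposition 1.* Before relabelling, the lasso entry times of variable $i$ and its knockoff are $|X_i^TY|$ and $|\widetilde X_i^TY|$. These $2p$ variables are independent. The second has the half-normal density $f_0$. The first has density $f_1=\ell f_0$, where

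$$
\ell(w)=\mathbb E\big[e^{-\beta_1^2/2}\cosh(\beta_1w)\big].
$$

On $[0,\infty)$, the function $\ell$ is smooth and non-decreasing. It is log-convex because it is a mixture of log-convex functions. Let $F_0$ and $F_1$ be the two distribution functions.

The statistic $W_i$ is the larger entry time, with a plus sign if that time belongs to the original variable. The $W_i$ are i.i.d., so their signs are independent given their absolute values. Given $|W_i|=w>0$, the odds of a plus sign are

$$
O(w)=\frac{f_1(w)F_0(w)}{f_0(w)F_1(w)}=\frac{\ell(w)F_0(w)}{F_1(w)}\ge1 .
$$

It remains to show that $O$ is non-decreasing. Fix $w$, and put $c=\ell'(w)/\ell(w)\ge0$ and $G=F_1(w)/\ell(w)$. Log-convexity gives

$$
G\ge\int_0^we^{-c(w-z)}f_0(z)\,dz .
$$

It follows that $F_0(w)-G\le F_0(w)(1-e^{-cw})$. Since $f_0$ is decreasing, it also follows that $cG\ge f_0(w)(1-e^{-cw})$. Therefore

$$
(\log O)'(w)=c-\frac{f_0(w)\big(F_0(w)-G\big)}{F_0(w)\,G}\ge c-\frac{f_0(w)(1-e^{-cw})}{G}\ge0 .
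$$

After sorting by decreasing absolute value, the probabilities $\nu_i=1/(1+O(|W_i|))$ satisfy (3). ∎
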